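# Matrix Mechanisms under Random Allocation Are Minimax Optimal for Every Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best accuracy that a differentially private algorithm can achieve when it reads only a minibatch of gradients per step. Recent work by Schuchardt and Kalinin (2026) and others computes privacy guarantees for correlated Gaussian noise under random batching. It leaves open how much could be gained from other batching schemes, other noise distributions, or nonlinear aggregation. We answer this question for every linear workload when $\varepsilon\le1$, $\delta$ is small, and the dimension and dataset are large. With $b$ batches per epoch, the gain is at most a universal constant once $\log(1/\delta)\ge\log^2(1+\varepsilon b)$, and at most $O(\log b)$ in squared error otherwise. The optimal error is described by a new factorization norm. Our lower bound covers algorithms that choose their batches from the data. Our upper bound is a sampling-free calibration rule that allows negative matrix entries, adaptive gradients and any number of epochs.

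## 1 Introduction

Differential privacy (DP) is usually obtained in deep learning by clipping gradients and adding Gaussian noise, as in DP-SGD [1]. Two techniques reduce the damage done by this noise. The first is amplification by subsampling, which hides the steps in which a record participates. A practical scheme for this is random allocation, or balls-in-bins batching [7, 8, 10, 14]. The second is the matrix mechanism [9, 17], which correlates the noise across steps so that it partly cancels.

Much recent work combines the two. Choquette-Choo et al. analyze the combination by conditional composition [6] and by Monte Carlo sampling [7]. Schuchardt and Kalinin [23] give deterministic accountants. Dong and Ganesh [11] and McKenna and Ganesh [18] reduce the error through new batching schemes, and the latter note that most of this design space is unexplored. For independent noise, Dong and Özgür [12] give evidence that random allocation is close to the best scheme. All of these works study Gaussian noise added to batch sums. Moreover, the general dominating pair of [7] covers negative matrix entries only through their absolute values.

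Lower bounds have mostly been studied in other models. Gaussian factorization mechanisms are nearly optimal for linear queries when the algorithm reads all of the data [13, 21]. Blocki et al. [3] exhibit a problem for which privacy and sublinear time are incompatible. Menart and Nikolov [19] bound the number of gradient queries in private convex optimization. To our knowledge, no earlier result identifies the optimal error for a general workload under a limit on the batch size.

We show that this error is governed by one quantity, the *amplified sensitivity* of a matrix. Calibrating to it ensures privacy, and no algorithm can do substantially better than the best matrix calibrated in this way.

**Contribution**

- We determine the minimax error of private minibatch algorithms for every linear workload, up to a universal constant in the regime described above. A matrix mechanism under random allocation attains it (Theorem 3.3).
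- We prove a calibration rule for arbitrary real lower-triangular strategy matrices that holds against adaptive gradients (Theorem 4.1).
- We prove a fingerprinting lower bound for algorithms that decide which gradients to read (Theorem 5.1).

## 2 Background

Training has $k$ epochs of $b\ge2$ steps, so $N=kb$ steps in total. Throughout, $0<\varepsilon\le1$, $0<\delta<1$, and
$$\Lambda=\log(1/\delta),\qquad \beta=\varepsilon b .$$
Logarithms are natural. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 2.1 Definitions of differential privacy

A dataset $D$ has $n$ records. Record $u$ has a gradient $g_{u,t}\in\mathbb R^d$ of norm at most $1$ for each step $t\in[N]$. Two datasets are neighbors if one arises from the other by setting all gradients of one record to zero.

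**Definition 2.1.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in F]\le e^\varepsilon\Pr[\mathcal M(D')\in F]+\delta$ for all neighbors $D,D'$ and all events $F$.

For output laws $P,Q$ with likelihood ratio $L=dP/dQ$, both directions of this inequality follow from $P(\log L>\varepsilon)\le\delta$ ("remove") and $Q(\log L<-\varepsilon)\le\delta$ ("add"). If $D''$ arises from $D'$ by zeroing $M$ records, iterating the definition gives group privacy:
$$\Pr[\mathcal M(D')\in F]\le e^{\varepsilon M}\big(\Pr[\mathcal M(D'')\in F]+\delta/\varepsilon\big).\tag{1}$$

### 2.2 Matrix mechanisms under random allocation

**Definition 2.2.** Under *random allocation*, every record joins one uniformly random step of each epoch, independently across records and epochs. Let row $t$ of $x\in\mathbb R^{N\times d}$ be the sum of $g_{u,t}$ over the batch of step $t$. The *matrix mechanism* with invertible lower-triangular strategy $C$ and noise multiplier $\sigma$ releases the rows of
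$$y=Cx+\sigma\zeta$$
in order, where $\zeta$ has independent standard Gaussian entries.

For $k=1$ this is the scheme of [7, 23]. For $k>1$ those works reuse one allocation in all epochs. We show in Section 6 that reuse can be far from optimal.

Gradients are *adaptive* if $g_{u,t}$ may depend on the earlier rows $y_{<t}$, as it does in training.

A *workload* is a real matrix $A$ with $N$ columns, and the mechanism's answer is $AC^{-1}y$. When $A$ is lower-triangular, the answer can be computed online. The standard example is the prefix-sum matrix $E_N$, which has ones on and below the diagonal. Momentum, weight decay and learning rate schedules give other workloads.

## 3 Problem statement

We compare the matrix mechanism with every algorithm that has the same expected batch size. The goal is to estimate $A\bar x$, where $\bar x_t=\frac1b\sum_u g_{u,t}$ is the full gradient scaled to one batch.

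**Definition 3.1.** A *minibatch algorithm* reads gradients $g_{u,t}$ one at a time, in any order. Each choice may depend on its coins and on everything read so far. For every dataset and every $t$, it reads at most $n/b$ gradients of step $t$ in expectation. It then outputs a matrix $Y$, and its *risk* is $\sup_D\mathbb E\|Y-A\bar x\|^2$.

Let $\mathrm{OPT}(A)$ be the infimum of the risk over all $(\varepsilon,\delta)$-DP minibatch algorithms. These algorithms may work offline, and need only be private for non-adaptive gradients. Let $\mathrm{MM}(A)$ be the infimum over the mechanisms of Definition 2.2 that are $(\varepsilon,\delta)$-DP for adaptive gradients.

**Definition 3.2.** Let $\phi(s)=s\log(1+\beta/s)$. The *amplified sensitivity* and the *amplified factorization norm* are
$$\operatorname{sens}_\beta(C)=\max_{v\in\{-1,0,1\}^N\setminus\{0\}}\frac{\|Cv\|}{\phi(\|v\|_1)},\qquad 
\gamma_\beta(A)=\inf_{C\text{ invertible}}\|AC^{-1}\|\operatorname{sens}_\beta(C).$$

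The function $\phi$ is increasing and satisfies
$$\min(s,\beta)\log2\le\phi(s)\le\beta .\tag{2}$$
A record visits a given set of $s$ steps $s/b$ times on average. For $s\le b$, the factor $\log(1+\beta/s)$ is roughly the privacy budget that subsampling at this rate turns into $\varepsilon$.

We write $\gamma_F(A)$ for the usual factorization norm, in which $\operatorname{sens}_\beta(C)$ is replaced by the largest column norm $\|C\|_{1\to2}$. Taking $v$ to be a basis vector shows that $\gamma_F(A)\le\log(1+\beta)\,\gamma_\beta(A)$.

**Theorem 3.3.** There is a universal constant $K_0$ such that, whenever
$$d\ge K_0N^2\Lambda,\qquad \delta\le(\varepsilon/d)^2,\qquad \frac nb\ge\frac{N\sqrt{d\Lambda}}{\log(1+\beta)},\tag{H}$$
every workload satisfies
$$d\Lambda\,\gamma_\beta(A)^2+\frac nb\|A\|^2\ \lesssim\ \mathrm{OPT}(A)\ \le\ \mathrm{MM}(A)\ \lesssim\ d\Lambda\,\gamma_\beta(A)^2+\frac nb\|A\|^2+d\,\gamma_F(A)^2 .$$
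In particular, if also $\Lambda\ge\log^2(1+\beta)$, then
$$\mathrm{OPT}(A)\asymp \mathrm{MM}(A)\asymp d\Lambda\,\gamma_\beta(A)^2+\frac nb\|A\|^2 .$$

The first term is the cost of privacy and the second is the sampling error. Since $\|A\|\le\sqrt N\gamma_F(A)$, privacy dominates whenever $n/b\le d\Lambda/(N\log^2(1+\beta))$.

Under (H) we have $\Lambda\ge2\log d$. For a fixed training schedule, the extra condition on $\Lambda$ therefore holds in all sufficiently large dimensions. Without that condition, $\mathrm{MM}(A)$ exceeds $\mathrm{OPT}(A)$ by a factor of at most $O(1+\log^2(1+\beta)/\Lambda)$, which is $O(\log b)$.

Sections 4 and 5 develop the two bounds. All proofs are in the appendices.

## 4 Calibration to the amplified sensitivity

**Theorem 4.1.** There is a universal constant $K_1$ such that the mechanism of Definition 2.2 is $(\varepsilon,\delta)$-DP for adaptive gradients, in every dimension, whenever
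$$\sigma\ge\max\Big\{K_1\sqrt{\log\tfrac{N}{\varepsilon\delta}}\;\operatorname{sens}_\beta(C),\ 4\|C\|_{1\to2}\Big\}.$$

**Reduction to one record.** Rescale $C$ so that $\sigma=1$, and put $\rho=\sqrt{\pi/2}\operatorname{sens}_\beta(C)$. The columns $c_t$ of $C$ then have norm at most $1/4$. Condition on the allocations of all other records and subtract their contributions row by row. This is a bijection $y\mapsto z$, and it is the same for both neighbors.

The remaining record is described by a *policy*, meaning a sequence of measurable functions $g_t=g_t(z_{<t})$ with values in the unit ball. Let $T=(T_1,\dots,T_k)$ be the steps of this record, and set
$$m_t=c_tg_t^\top,\qquad m(T)=\sum_{j}m_{T_j}.$$
Without the record, $z$ has the standard Gaussian law $Q$. With the record, $z=\zeta+m(T)$ has a law $P$ with
$$L(z)=\frac{dP}{dQ}(z)=\mathbb E_T\exp\big(\langle m(T),z\rangle-\tfrac12\|m(T)\|^2\big).\tag{3}$$

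**A normalized Rényi bound.** The Rényi accountants of [10, 23] expand $\mathbb E_Q L^\alpha$ over $\alpha$ independent allocations. Rare outcomes can dominate this moment. We use the same expansion, but normalize it by the posterior mean $\bar m(z)=\mathbb E_P[m(T)\mid z]$.

**Lemma 4.2.** For every integer $\alpha\ge2$,
$$\mathbb E_P\exp\Big((\alpha-1)\big(\log L-\tfrac\alpha2\|\bar m\|^2\big)\Big)\le1 .$$

**Bounding the posterior mean.** A policy can be discontinuous, so concentration of Lipschitz functions does not apply. We instead use Marton's transportation method with a transport map that respects the order of the rows.

**Lemma 4.3** (Talagrand [25]; see also [4]). Let $\zeta^0$ be a standard Gaussian matrix, and let $F$ have Gaussian measure $p>0$. There is a map $\Phi$ such that row $t$ of $\Phi(\zeta^0)$ depends only on $\zeta^0_{\le t}$, the law of $\Phi(\zeta^0)$ is the standard Gaussian conditioned on $F$, and $\mathbb E\|\Phi(\zeta^0)-\zeta^0\|^2\le2\log(1/p)$.

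A policy composed with $\Phi$ is again a policy. This yields the next bound.

**Lemma 4.4.** Evaluate any policy at a standard Gaussian $\zeta$, and let
$$\Gamma=\max\Big\{\big\|\textstyle\sum_tw_tm_t\big\|:\ 0\le w_t\le e^{\langle m_t,\zeta\rangle}\Big\}.$$
Then $\Pr[\Gamma>7\rho\beta]\le e^{-1/(256\rho^2)}$.

With high probability, the posterior weight of step $t$ given the other epochs is $O(e^{\langle m_t,\zeta\rangle}/b)$. Lemma 4.4 therefore controls the posterior mean.

**Lemma 4.5.** For every policy, $P(\|\bar m\|>21\rho\varepsilon)\le2Ne^{-1/(256\rho^2)}$.

Lemmas 4.2 and 4.5 give the "remove" direction. The "add" direction follows from a second use of Lemma 4.3 and the convexity of the log-likelihood ratio. Bounding the lower deviations of a convex function by its typical fluctuations is a known principle [22].

## 5 Lower bound for minibatch algorithms

**Theorem 5.1.** Under (H), every $(\varepsilon,\delta)$-DP minibatch algorithm has risk $\gtrsim d\Lambda\,\gamma_\beta(A)^2+\frac nb\|A\|^2$.

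We use the fingerprinting method [5, 16]. Steinke and Ullman [24] obtain a factor $\Lambda$ in such bounds by repeating each record about $\Lambda/\varepsilon$ times. For a pattern supported on $s\ll\beta$ steps we need much larger clusters of records, and group privacy says nothing about them. The key observation is that the algorithm reads few members of each cluster. Its execution is therefore also plausible on a dataset where the cluster is small.

**Hard patterns.** Write $\gamma=\gamma_\beta(A)$. The following lemma combines the duality of Nikolov and Tang [21] with spectral sparsification [2].

**Lemma 5.2.** There are $J\le6N$ nonzero patterns $v_j\in\{-1,0,1\}^N$ and probabilities $\mu_j$ with the following property. If $s_j=\|v_j\|_1$, $a_j=Av_j/\phi(s_j)$ and $\Omega=\sum_j\mu_ja_ja_j^\top$, then $\operatorname{tr}\Omega^{1/2}\ge\gamma/3$ and $\|a_j\|\le\gamma$.

**Hard distribution.** Set
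$$\lambda=\Lambda/36,\qquad q=\lceil\sqrt{d/\Lambda}\,\rceil,\qquad \kappa=(24d)^{-1/2},\qquad n_j=\lambda b/\phi(s_j).$$
There are $q$ clusters of each type $j\in[J]$. We draw a dataset as follows.

1. Each record independently receives a label. For each cluster $i$ of type $j$, the label is $i$ with probability $n_j/n$. Otherwise the label is *blank*.
2. Draw independent standard Gaussian vectors in $\mathbb R^d$: one vector $\theta_j$ per type, one vector $\xi_i-\theta_j$ per cluster $i$ of type $j$, and one vector $\omega_u$ per record.
3. Blank records are zero. A record $u$ in cluster $i$ of type $j$ has $\eta_u=\xi_i+\omega_u$ and $g_{u,t}=(v_j)_t\operatorname{clip}(\kappa\eta_u)$, where clip is the projection onto the unit ball.

The true answer is close to $Y^*=\kappa\lambda q\sum_ja_j\theta_j^\top$.

**Lemma 5.3.** $\mathbb E\|A\bar x-Y^*\|^2\lesssim d\Lambda\gamma^2/\sqrt{K_0}$.

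**What the algorithm sees.** Fix a type $j$, and let $S$ be the support of $v_j$. A record of type $j$ is *seen* if one of its gradients at a step in $S$ is read. Let $R_i$ be the number of seen members of cluster $i$, and put $r=n_js_j/b$. Let $\mathcal B$ be the event that at most $2s_jn/b$ reads occur at steps in $S$. By Markov's inequality, $\Pr[\mathcal B]\ge1/2$.

**Lemma 5.4.** For every cluster $i$ of type $j$, $\mathbb E\big[R_i^2\,\mathbf 1\{\mathcal B,\ R_i>16r\}\big]\le3$.

**What the output reveals.** Let $f_j=\Omega^{-1/2}a_j$, using the pseudo-inverse. Define $\Delta_j=(Y-Y^*)^\top f_j\in\mathbb R^d$, and let $\hat\Delta_j$ be its normalization to unit length (zero if $\Delta_j=0$).

**Lemma 5.5.** Let $\tau=\sqrt{2\Lambda}$. For every record $u$ and every cluster $i$ of type $j$,
$$\Pr\big[\langle\hat\Delta_j,\omega_u\rangle>\tau\mid\text{labels}\big]\le4\delta,\qquad 
\Pr\big[\langle\hat\Delta_j,\xi_i-\theta_j\rangle>\tau,\ R_i\le16r\big]\le2/d .$$

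The second bound says nothing about clusters that are seen unusually often. This is why members of a cluster are noisy copies of $\xi_i$. Any correlation with the center must come from correlation with the individual vectors $\omega_u$, which the first bound controls.

**Lemma 5.6.** For every cluster $i$ of type $j$, $\mathbb E\big[\mathbf 1_{\mathcal B}\langle\Delta_j,\xi_i-\theta_j\rangle\big]\lesssim\sqrt\Lambda\,\|\Delta_j\|_{L^2}$.

A Gaussian identity shows that these correlations must be large in total, which proves the privacy term of Theorem 5.1.

## 6 Applications

**The price of minibatching.** Define $\gamma_{\rm full}(A)$ by replacing $\operatorname{sens}_\beta(C)$ with $\|C\|_{\infty\to2}$. The standard Gaussian calibration for reading all gradients gives risk $O(d\Lambda\gamma_{\rm full}(A)^2/\beta^2)$.

**Corollary 6.1.** For every workload,
$$\max\Big\{\frac{\gamma_{\rm full}(A)}{\beta},\ \frac{\gamma_F(A)}{\log(1+\beta)}\Big\}\le\gamma_\beta(A)\le\frac1{\log2}\Big(\frac{\gamma_{\rm full}(A)}\beta+\gamma_F(A)\Big).$$

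Up to constants, minibatching thus adds a term to the full-batch noise that does not grow as $\varepsilon$ decreases.

**Maximum error.** Because Theorem 3.3 holds for all workloads, it extends to the other common error measure.

**Corollary 6.2.** Assume (H) and $\Lambda\ge\log^2(1+\beta)$. If risk is measured by the largest expected squared error of a row, a matrix mechanism under random allocation is again optimal up to a universal constant.

**Two standard workloads.** The norm can be evaluated explicitly in the following cases.

**Lemma 6.3.** The choice $C=I$ attains $\gamma_\beta(I)$, and
$$\frac{\gamma_\beta(I)^2}{N}\asymp\frac N{\beta^2}+\frac1{\log^2(1+\beta)},\qquad 
\frac{\gamma_\beta(E_N)^2}{N}\asymp\frac{k^2}{\varepsilon^2}+\log\log(\beta+e).$$

In the regime where our bounds match, DP-SGD is therefore optimal for estimating the individual gradients. For prefix sums, the optimal noise variance per coordinate is of order $\Lambda(k^2/\varepsilon^2+\log\log(\beta+e))$. For comparison, the best unamplified factorization has variance of order $\Lambda\log^2(N)/\varepsilon^2$ when $k=1$ [15].

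**Reusing batches.** Earlier work observed that reusing one allocation weakens amplification [11, 23]. No choice of strategy matrix repairs this.

**Lemma 6.4.** Assume (H) and $\beta\ge1$. Every $(\varepsilon,\delta)$-DP matrix mechanism that reuses one allocation in all epochs has $\sigma^2\|C^{-1}\|^2\gtrsim kN\Lambda/\log^2(1+\beta)$.

When $N\le\beta^2/\log^2(1+\beta)$, this exceeds $\Lambda\gamma_\beta(I)^2$ by a factor of order $k$.

**The condition on $\delta$.** The last term of our upper bound cannot be deleted. The threshold $\Lambda\asymp\log^2b$ is where $\gamma_\beta$ stops describing matrix mechanisms on all workloads.

**Lemma 6.5.** Let $\varepsilon=k=1$ and $K_2\le\Lambda\le\log^2b$, for a large universal constant $K_2$. There is a workload $A\neq0$ on which every $(1,\delta)$-DP mechanism of Definition 2.2 has
$$\sigma^2\|AC^{-1}\|^2\gtrsim\frac{\log b}{\sqrt\Lambda}\cdot\Lambda\gamma_\beta(A)^2 .$$

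## 7 Conclusion

For $\varepsilon\le1$, sufficiently small $\delta$, and large dimension and dataset size, correlated Gaussian noise with random allocation is optimal for every linear workload. Data-dependent batching, non-Gaussian noise and nonlinear aggregation can improve only the constant.

**Limitations and future work.** Our constants are large, so numerical accountants [7, 18, 23] remain the right tool for calibrating a training run. We do not give a polynomial-time algorithm for $\operatorname{sens}_\beta$ or $\gamma_\beta$ in general. The requirements (H) are polynomial but demanding, and we do not treat large $\varepsilon$. When $\Lambda\ll\log^2(1+\beta)$, our bounds can differ by a factor of up to $O(\log b)$. By Lemma 6.5, closing this gap requires a stronger lower bound or a different mechanism. Finally, our lower bound concerns worst-case gradient sequences. It does not bound the excess loss of optimizers that exploit smoothness.

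## A Proofs for Section 4

Call a matrix $U(z)$ *predictable* if its row $t$ depends only on $z_{<t}$. For bounded predictable $U$, integrating the rows in reverse order gives
$$\mathbb E_Q\exp\big(\langle U,z\rangle-\tfrac12\|U\|^2\big)=1.\tag{4}$$
Every $m_t$ is predictable, because $C$ is lower-triangular.

**Proof of Lemma 4.2.** Apply (4) to $U=\sum_{i\le\alpha}m(T^i)$ and average over independent allocations $T^1,\dots,T^\alpha$. By (3),
$$1=\mathbb E_Q\Big[L^\alpha\,\mathbb E'\exp\Big(-\sum_{i<i'}\langle m(T^i),m(T^{i'})\rangle\Big)\Big],$$
where under $\mathbb E'$ the $T^i$ are independent draws from the posterior given $z$. By Jensen's inequality, the inner expectation is at least $\exp(-\binom\alpha2\|\bar m\|^2)$. One factor of $L$ changes $Q$ to $P$, which gives the claim. ∎

**Lemma A.1.** There is a probability vector $\nu$, depending only on $C$, such that the following hold for all $g_1,\dots,g_N$ in the unit ball.

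(a) $\|\sum_{t\in S}w_tm_t\|\le\rho\,\phi(|S|)$ for nonempty $S\subseteq[N]$ and $|w_t|\le1$.

(b) $\|\sum_tw_tm_t\|^2\le\rho^2\beta^2\sum_t\nu_tw_t^2$ for all $w\in\mathbb R^N$.

(c) If $\|h\|\le1/(8\rho)$ and $0\le w_t\le e^{2\langle m_t,h\rangle}$, then $\|\sum_tw_tm_t\|\le10\rho\beta$.

*Proof.* The positive semidefinite Grothendieck inequality [20] states that, for $G\succeq0$ and vectors $u_t$ in the unit ball,
$$\sum_{t,t'}G_{tt'}\langle u_t,u_{t'}\rangle\le\frac\pi2\max_{v_t=\pm1}v^\top Gv .$$
Applying it to the principal submatrix of $C^\top C$ indexed by $S$, with $u_t=w_tg_t$, proves (a).

For $G=C^\top C$, semidefinite duality identifies the maximum of the left side over unit vectors with the least trace of a diagonal matrix dominating $G$. By (2), this gives $C^\top C\preceq\rho^2\beta^2\operatorname{diag}(\nu)$ for some probability vector $\nu$. Applying this to each of the $d$ columns proves (b).

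For (c), first take any $h'$ with $\|h'\|\le1/\rho$, and put $y'_t=|\langle m_t,h'\rangle|$. By (a), the $s$ largest values $y'_t$ sum to at most $\phi(s)$. Hence $\sum_ty'_t\le\beta$, and the $s$-th largest value is at most $\log(1+\beta/s)$. A value of rank $s\le\beta$ has $e^{y_t'/2}-1\le\sqrt{\beta/s}$, and these terms sum to at most $2\beta$. Every other value is at most $\log2$, so it has $e^{y_t'/2}-1\le y_t'$. Thus
$$\sum_t(e^{y'_t/2}-1)\le3\beta .$$
The same bound holds for $y_t=|\langle m_t,8h\rangle|$, and $w_t\le e^{y_t/4}$. For $y\ge0$ we have $(e^{y/4}-1)^2\le e^{y/2}-1$ and $y^2\le8(e^{y/2}-1)$. Cauchy–Schwarz therefore gives
$$\sum_tw_ty'_t\le\sum_ty'_t+\sum_t(e^{y_t/4}-1)y'_t\le\beta+\sqrt{3\beta\cdot24\beta}\le10\beta .$$
Maximizing over $h'$ proves (c). ∎

**Proof of Lemma 4.4.** Suppose that $F=\{\Gamma>7\rho\beta\}$ has probability greater than $e^{-1/(256\rho^2)}$. Take $\Phi$ from Lemma 4.3 and write $\zeta=\Phi(\zeta^0)=\zeta^0+h$. Then $\zeta\in F$ almost surely. Also $\mathbb E\|h\|^2\le1/(128\rho^2)$, so $\|h\|\le1/(8\rho)$ with probability at least $1/2$.

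The vector $g_t(\zeta_{<t})$ depends only on $\zeta^0_{<t}$, while $c_t$ is supported on rows $t,\dots,N$. Given $\zeta^0_{<t}$, the variable $\langle m_t,\zeta^0\rangle$ is thus a centered Gaussian of variance at most $1/16$. It follows that $\mathbb Ee^{4\langle m_t,\zeta^0\rangle}\le e^{1/2}<2$. Hence $\sum_t\nu_te^{4\langle m_t,\zeta^0\rangle}\le8$ with probability at least $3/4$.

Both events occur together with positive probability. Since
$$e^{\langle m_t,\zeta\rangle}\le\tfrac12e^{2\langle m_t,\zeta^0\rangle}+\tfrac12e^{2\langle m_t,h\rangle},$$
any admissible $w$ splits into two nonnegative parts bounded by these two terms. When both events occur, Lemma A.1(b) and (c) give $\Gamma\le(\sqrt2+5)\rho\beta<7\rho\beta$. This contradicts $\zeta\in F$. ∎

**Proof of Lemma 4.5.** Work with $z=\zeta+m(T)$, and put $X_t=\langle m_t,\zeta\rangle$. For a step $t$ of epoch $j$, let $\pi_t=\Pr[T_j=t\mid z,(T_i)_{i\ne j}]$. Set $V=\sum_t\pi_tm_t$. The $m_t$ are functions of $z$, so $\bar m=\mathbb E[V\mid z]$.

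Within epoch $j$, the weight $\pi_t$ is proportional to
$$\exp\big(X_t+\langle m_t,m_{T_j}\rangle-\tfrac12\|m_t\|^2\big).$$
The last two terms of the exponent together have absolute value at most $1/8$. Let $\bar X_j$ be the average of $X_t$ over epoch $j$. The AM–GM inequality, applied to the normalizing sum, gives
$$\pi_t\le b^{-1}\exp\big(\tfrac14+X_t-\bar X_j\big).$$

Given $T$, each $g_t$ is a function of $\zeta_{<t}$, so Lemma 4.4 applies. Moreover $\bar X_j=\langle U,\zeta\rangle$ for a predictable $U$, and $\|U\|\le\rho\beta/b\le\rho$ by Lemma A.1(a). Equation (4) and a Chernoff bound give $\Pr[\bar X_j<-3/4]\le e^{-9/(32\rho^2)}$.

Outside an event $F$ of probability at most $(k+1)e^{-1/(256\rho^2)}$, we therefore have $\|V\|\le(e/b)\cdot7\rho\beta\le20\rho\varepsilon$. Lemma A.1(a) gives $\|V\|\le b\rho\varepsilon$ always. Hence
$$\|\bar m\|\le\rho\varepsilon\,\big(20+b\Pr[F\mid z]\big).$$
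Markov's inequality and $b(k+1)\le2N$ finish the proof. ∎

**Proof of Theorem 4.1.** Put $\varepsilon'=\varepsilon/100$, $\mu=21\rho\varepsilon$ and $\alpha=\lfloor\varepsilon'/\mu^2\rfloor$. For large $K_1$ we have $\varepsilon'/\mu^2\ge4$, so $\alpha-1\ge\varepsilon'/(2\mu^2)$. Lemma 4.2 yields
$$P(\log L>\varepsilon',\ \|\bar m\|\le\mu)\le e^{-(\alpha-1)\varepsilon'/2}\le e^{-1/(4200\rho)^2}.$$
Together with Lemma 4.5, and for large enough $K_1$, this gives
$$P(\log L>\varepsilon'\ \text{ or }\ \|\bar m\|>\mu)\le\varepsilon\delta/100.\tag{5}$$
This proves the "remove" direction.

By (5), the total variation distance $\mathbb E_P(1-1/L)_+=\mathbb E_Q(1-L)_+$ is at most $\varepsilon/50$. Hence $Q(L<1-\varepsilon/4)\le0.08$ and $Q(\|\bar m\|>\mu)\le0.03$. For every policy, it follows that
$$Q(\log L\ge-\varepsilon/3,\ \|\bar m\|\le\mu)\ge0.89.\tag{6}$$

Now suppose that $F=\{\log L<-\varepsilon\}$ has $Q(F)>\delta$. Use Lemma 4.3 to write $z=\Phi(z^0)=z^0+h$, with $z\in F$ almost surely. Then $\|h\|\le2\sqrt\Lambda$ with probability at least $1/2$. Let $L'$ and $\bar m'$ belong to the policy $g\circ\Phi$, which chooses at $z^0$ the same vectors that $g$ chooses at $z$.

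With these vectors held fixed, the logarithm of (3) is convex in $z$, and its gradient is the posterior mean. Therefore
$$\log L(z)\ge\log L'(z^0)+\langle\bar m'(z^0),h\rangle .$$
By (6), with positive probability the right side is at least $-\varepsilon/3-2\mu\sqrt\Lambda$. For large $K_1$ this is at least $-\varepsilon$, contradicting $z\in F$. This proves the "add" direction. ∎

## B Proofs for Section 5

**Proof of Lemma 5.2.** Let $w$ range over the vectors $v/\phi(\|v\|_1)$. Substituting $X=C^\top C$ and optimizing its scale gives
$$2\gamma=\inf_{X\succ0}\Big[\operatorname{tr}(AX^{-1}A^\top)+\max_ww^\top Xw\Big]
=\max_\mu\inf_{X\succ0}\Big[\operatorname{tr}(AX^{-1}A^\top)+\operatorname{tr}(XW)\Big].$$
Here $\mu$ ranges over probability vectors and $W=\sum_w\mu_www^\top$. The second equality is Sion's minimax theorem.

The inner infimum is at most $2\operatorname{tr}(AWA^\top)^{1/2}$. If $W$ and $A^\top A$ are invertible, this value is attained at $X=W^{-1/2}(W^{1/2}A^\top AW^{1/2})^{1/2}W^{-1/2}$. The general case follows by adding a small multiple of $I$ to both matrices. Thus some $\mu$ has $\operatorname{tr}(AWA^\top)^{1/2}\ge\gamma$.

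By [2], any vectors $x_i\in\mathbb R^p$ admit weights $\pi_i\ge0$, at most $4p$ of them nonzero, with
$$\sum_i x_ix_i^\top\preceq\sum_i\pi_ix_ix_i^\top\preceq9\sum_i x_ix_i^\top .$$
Apply this to the vectors $\sqrt{\mu_w}\,(w,1)\in\mathbb R^{N+1}$. The last coordinate shows that the new weights $\pi_w\mu_w$ sum to at most $9$. Normalizing them gives a distribution on at most $4(N+1)\le6N$ patterns whose second moment dominates $W/9$. Monotonicity of $\operatorname{tr}(\cdot)^{1/2}$ proves the first claim. The second follows from $\|Aw\|\le\|AC^{-1}\|\,\|Cw\|$. ∎

In the rest of this appendix, hidden constants do not depend on $K_0$. We may assume that the algorithm has finite risk. For large $K_0$, conditions (H) imply
$$1\le\lambda\le n_j\le\frac{\lambda b}{\log(1+\beta)}\le\frac{\Lambda N}\varepsilon,\qquad Jq\le12N\sqrt{d/\Lambda}\le d,\qquad n_j^2\,d\,\delta\le\Lambda,\qquad e^{-d}\le\delta .$$
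They also give $q\sum_jn_j\le n/3$. The labels are therefore well defined, and each is blank with probability at least $1/2$.

For a standard Gaussian $\omega\in\mathbb R^d$ and any event $F$,
$$\mathbb E(\|\omega\|^2-8d)_+\le e^{-d},\qquad \mathbb E\big[\|\omega\|^2\mathbf 1_F\big]\le8d\Pr[F]+e^{-d}.\tag{7}$$
The first bound follows from $x_+\le4e^{x/4-1}$ and $\mathbb Ee^{\|\omega\|^2/4}=2^{d/2}$. It implies the second.

**Proof of Lemma 5.3.** A record of type $j$ contributes $(\lambda/n_j)\,a_j\operatorname{clip}(\kappa\eta_u)^\top$ to $A\bar x$. We pass from $A\bar x$ to $Y^*$ in three steps.

First, remove the clipping. By (7), $\|\kappa\eta_u-\operatorname{clip}(\kappa\eta_u)\|_{L^2}\le e^{-d/2}$ given the labels. The weights $\lambda/n_j$ of the records, taken as zero for blanks, are independent and lie in $[0,1]$. Their sum has mean $Jq\lambda\ge1$, and hence $L^2$ norm at most $2Jq\lambda$. The mean squared change is at most $4e^{-d}(Jq\lambda\gamma)^2\le4Jq\lambda^2\gamma^2$.

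Second, condition on all $\xi_i$. The unclipped contributions are then independent, and their sum has mean $\kappa\lambda\sum_ia_{j(i)}\xi_i^\top$, where $j(i)$ is the type of cluster $i$. Replacing the sum by this mean costs at most $\sum_jqn_j(\lambda/n_j)^2\gamma^2\cdot3d\kappa^2\le Jq\lambda\gamma^2$ in mean square.

Third, replacing each $\xi_i$ by $\theta_{j(i)}$ costs at most $Jq\,\kappa^2\lambda^2\gamma^2d\le Jq\lambda^2\gamma^2$.

The claim follows because $Jq\lambda^2\lesssim d\Lambda\cdot N\sqrt{\Lambda/d}\le d\Lambda/\sqrt{K_0}$. ∎

**Proof of Lemma 5.4.** Fix the coins and all vectors $\theta,\xi,\omega$, so that only the labels are random. When the algorithm reads $g_{u,t}$, reveal whether $t$ lies in the support of the pattern of $u$. If it does, reveal the label of $u$ as well. This information determines the value read.

Given the revealed information, the unrevealed labels are independent. Each is conditioned to lie in a set that contains the blank label. A read at a step in $S$ therefore finds a new member of cluster $i$ with conditional probability at most $2n_j/n$. Other reads find none.

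Let $R'$ count the members found in the first $\lfloor2s_jn/b\rfloor$ reads at steps in $S$. Then $\mathbb Ee^{R'}\le e^{4(e-1)r}\le e^{7r}$, and $R_i=R'$ on $\mathcal B$. Finally, $x^2\mathbf 1\{x>16r\}\le3e^{x-8r}$ for $x\ge0$, since $x^2e^{-x/2}\le3$. ∎

**Proof of Lemma 5.5.** Once the labels and Gaussian vectors are fixed, each inequality $\langle\hat\Delta_j,\cdot\rangle>\tau$ describes a set of outputs.

If record $u$ is zeroed, then $\omega_u$ is independent of the output and of the $\theta$'s. The first event then has probability at most $e^{-\tau^2/2}=\delta$. On the original dataset, privacy bounds its probability by $e^\varepsilon\delta+\delta\le4\delta$.

For the second claim, fix the labels and Gaussian vectors, and let $F$ be the set of outputs with $\langle\hat\Delta_j,\xi_i-\theta_j\rangle>\tau$. Put $p=s_j/(s_j+\beta)$, so that $r\log(1/p)=\lambda$. Form $D'$ by keeping each member of cluster $i$ independently with probability $p$ and zeroing the other members. Let $M$ be the number kept. Form $D''$ by zeroing the whole cluster.

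Run the algorithm on $D$ and on $D'$ with the same coins. If all members seen in the run on $D$ are kept, the two runs coincide. Given the coins, this happens with probability $p^{R_i}$. Together with (1), this gives
$$p^{16r}\Pr[\mathcal M(D)\in F,\ R_i\le16r]\le\Pr[\mathcal M(D')\in F]\le\mathbb E[e^{\varepsilon M}\mid\text{labels}]\,\big(\Pr[\mathcal M(D'')\in F]+\delta/\varepsilon\big).$$

Average first over the Gaussian vectors. The vector $\xi_i-\theta_j$ is independent of $D''$ and of the $\theta$'s, so $\Pr[\mathcal M(D'')\in F]$ averages to at most $\delta$. Then average over the labels. Now $M$ is binomial with mean $pn_j$, and
$$\varepsilon pn_j=r(1-p)\le r\log(1/p)=\lambda .$$
Thus $\mathbb Ee^{\varepsilon M}\le e^{2\lambda}$. The probability in question is at most $e^{18\lambda}\cdot2\delta/\varepsilon=2\sqrt\delta/\varepsilon\le2/d$. ∎

**Proof of Lemma 5.6.** Split $\mathcal B$ into $\mathcal B_1=\mathcal B\cap\{R_i\le16r\}$ and $\mathcal B_2=\mathcal B\cap\{R_i>16r\}$.

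On $\mathcal B_1$, the inner product is at most $\tau\|\Delta_j\|$, except on an event of probability at most $2/d$. Cauchy–Schwarz and (7) bound the contribution of $\mathcal B_1$ by $(\tau+\sqrt{17})\|\Delta_j\|_{L^2}$.

For $\mathcal B_2$, let $M_i$ be the size of cluster $i$. Condition on the coins, the labels, all $\theta$'s and all $\eta$'s. This determines $\Delta_j$ and $\mathcal B_2$. The conditional mean of $\xi_i$ is $(\theta_j+\sum_{u\in i}\eta_u)/(1+M_i)$, so $(\xi_i-\theta_j)-\sum_{u\in i}\omega_u$ has conditional mean zero. In addition, the vector $\mathbf 1\{\mathcal B_2,\ u\in i,\ u\text{ unseen}\}\,\Delta_j$ does not depend on $\omega_u$. These two facts give
$$\mathbb E\big[\mathbf 1_{\mathcal B_2}\langle\Delta_j,\xi_i-\theta_j\rangle\big]=\mathbb E\Big[\mathbf 1_{\mathcal B_2}\sum_{u\in i\text{ seen}}\langle\Delta_j,\omega_u\rangle\Big].$$
The integrand on the right is at most
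$$\|\Delta_j\|\Big(\tau R_i\mathbf 1_{\mathcal B_2}+\sum_{u\in i}\|\omega_u\|\,\mathbf 1\{\langle\hat\Delta_j,\omega_u\rangle>\tau\}\Big).$$
By Lemma 5.4, the first term in parentheses has $L^2$ norm at most $\sqrt3\,\tau$. Given the labels, Lemma 5.5 and (7) bound the $L^2$ norm of each summand by $\sqrt{33\,d\,\delta}$. Since $\|M_i\|_{L^2}\le2n_j$, the sum has $L^2$ norm at most $2n_j\sqrt{33\,d\,\delta}\lesssim\sqrt\Lambda$. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 5.1.** We prove the two terms separately.

*Privacy term.* Fix $j$, and let $i$ range over its $q$ clusters. Condition on the coins, the labels, all $\xi$'s, all $\omega$'s and the $\theta$'s of the other types. This determines $Y$ and $\mathcal B$. Conditionally, $\theta_j$ is Gaussian with mean $\hat\theta=\sum_i\xi_i/(q+1)$ and covariance $I/(q+1)$. We have
$$\sum_i(\xi_i-\theta_j)-\theta_j=(q+1)(\hat\theta-\theta_j),$$
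and $\Delta_j$ equals a fixed vector minus $\kappa\lambda q\langle f_j,a_j\rangle\theta_j$. It follows that
$$\kappa\lambda q\,d\,\langle f_j,a_j\rangle\Pr[\mathcal B]=\sum_i\mathbb E\big[\mathbf 1_{\mathcal B}\langle\Delta_j,\xi_i-\theta_j\rangle\big]-\mathbb E\big[\mathbf 1_{\mathcal B}\langle\Delta_j,\theta_j\rangle\big].$$
By Lemma 5.6, the right side is $\lesssim(q\sqrt\Lambda+\sqrt d)\|\Delta_j\|_{L^2}\le2q\sqrt\Lambda\,\|\Delta_j\|_{L^2}$. Hence
$$\|\Delta_j\|_{L^2}\gtrsim\sqrt{d\Lambda}\,\langle f_j,a_j\rangle\ge0 .$$
By construction, $\sum_j\mu_jf_jf_j^\top\preceq I$ and $\sum_j\mu_j\langle f_j,a_j\rangle=\operatorname{tr}\Omega^{1/2}\ge\gamma/3$. Therefore
$$\mathbb E\|Y-Y^*\|^2\ge\sum_j\mu_j\|\Delta_j\|_{L^2}^2\gtrsim d\Lambda\gamma^2 .$$
For large $K_0$, Lemma 5.3 and the triangle inequality give $\mathbb E\|Y-A\bar x\|^2\gtrsim d\Lambda\gamma^2$.

*Sampling term.* This is a standard Bayesian argument that uses only one coordinate. Draw independent $p_t\sim\mathrm{Uniform}[0,1]$, and then independent $g_{u,t}\sim\mathrm{Bernoulli}(p_t)$. Let $r_t$ be the number of distinct gradients read at step $t$. Given the transcript, the steps are independent and $p_t$ has a Beta law with parameter sum $r_t+2$. Hence
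$$\operatorname{Var}(\bar x_t\mid\text{transcript})\ge\frac{(n-r_t)^2}{b^2(r_t+2)}\,\mathbb E[p_t(1-p_t)\mid\text{transcript}].$$
With probability at least $1/3-1/5$, both $r_t\le3n/(2b)\le3n/4$ and $p_t\in[0.1,0.9]$. Since $n\ge b$, the expected conditional variance is $\gtrsim n/b$. Weighting by the squared column norms of $A$ and summing shows that the Bayes risk is $\gtrsim\frac nb\|A\|^2$. ∎

## C Proofs for Sections 3 and 6

All our sensitivities depend only on $C^\top C$. Every positive definite matrix equals $C^\top C$ for some lower-triangular $C$. We use two consequences.

- **(F1)** Given invertible $C_1,C_2$, choose $C$ with $(C^\top C)^{-1}=(C_1^\top C_1)^{-1}+(C_2^\top C_2)^{-1}$. Then $\|Cv\|\le\min_i\|C_iv\|$ for all $v$, and $\|AC^{-1}\|^2=\|AC_1^{-1}\|^2+\|AC_2^{-1}\|^2$.
- **(F2)** Any rectangular factorization $A=B_0C_0$ gives $\gamma_\beta(A)\le\|B_0\|\operatorname{sens}_\beta(C_0)$. To see this, take $C^\top C=C_0^\top C_0+\eta I$ and let $\eta\to0$.

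**Proof of Theorem 3.3.** The lower bound is Theorem 5.1. The matrix mechanism is a minibatch algorithm. By independence across records and epochs, its risk is at most
$$\frac nb\|A\|^2+d\sigma^2\|AC^{-1}\|^2 .$$
Under (H), $\log(N/(\varepsilon\delta))\le2\Lambda$. Take near-optimal matrices $C_1$ for $\gamma_\beta(A)$ and $C_2$ for $\gamma_F(A)$. Scale them so that $\operatorname{sens}_\beta(C_1)=1/(K_1\sqrt{2\Lambda})$ and $\|C_2\|_{1\to2}=1/4$. The matrix $C$ from (F1) satisfies Theorem 4.1 with $\sigma=1$, and $\|AC^{-1}\|^2\lesssim\Lambda\gamma_\beta(A)^2+\gamma_F(A)^2$. ∎

**Proof of Corollary 6.1.** The lower bound follows by restricting $v$ to sign vectors or to basis vectors. For the upper bound, apply (F1) to near-optimal matrices scaled so that $\|C_1\|_{\infty\to2}=\beta$ and $\|C_2\|_{1\to2}=1$. By (2), $\|Cv\|\le\min(\beta,\|v\|_1)\le\phi(\|v\|_1)/\log2$. ∎

**Proof of Corollary 6.2.** For a probability vector $\pi$ on the rows, let $A_\pi=\operatorname{diag}(\sqrt\pi)A$. The largest row error of any private minibatch algorithm is at least $\sup_\pi\mathrm{OPT}(A_\pi)$. Sion's theorem, in the variable $C^\top C$, gives
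$$\max_\pi\gamma_\beta(A_\pi)^2=\inf_{\operatorname{sens}_\beta(C)\le1}\ \max_i\|(AC^{-1})_{i,:}\|^2 .$$
By Theorem 5.1, the largest row error is therefore at least a constant times $d\Lambda$ times this value, plus a constant times $\frac nb\max_i\|A_{i,:}\|^2$. Theorem 4.1 matches both terms, using a near-optimal $C$ and $\sigma\asymp\sqrt\Lambda$. ∎

**Proof of Lemma 6.3.** *Identity.* Averaging over all patterns with $\|v\|_1=s$ gives $\frac sN\|C\|^2\le\phi(s)^2\operatorname{sens}_\beta(C)^2$. Since $\|C\|\,\|C^{-1}\|\ge N$, we get $\gamma_\beta(I)^2\ge N\max_ss/\phi(s)^2$, and $C=I$ attains this value. To estimate the maximum, use (2) for $s\ge\beta$. For $1\le s\le\beta$, use
$$\log(1+\beta)\le(1+\log_2s)\log(1+\beta/s)\le2\sqrt s\,\log(1+\beta/s).\tag{8}$$
Up to a constant, the maximum is thus attained at $s=1$ or $s=N$.

*Prefix sums, upper bound.* Note that $N/\beta=k/\varepsilon\ge1$. If $\beta<2$, the choice $C=I$ suffices. Otherwise let $h=\lfloor\log_2\beta\rfloor$. For $0\le j\le h$, level $j$ consists of the complete consecutive blocks of length $L_j=2^{h-j}$ in $[N]$. For each block of level $j$, give $C_0$ a row equal to the indicator of the block times $\sqrt{w_j}$, where
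$$w_j=\min\{j+1,\ 2^{j/2}\beta/N\}.$$
Every prefix is a disjoint union of at most $2N/\beta$ blocks of level $0$ and at most one block of each other level. So $E_N=B_0C_0$, where each row of $B_0$ has squared norm $\lesssim(N/\beta)^2+\log(h+1)$.

For $\|v\|_1=s$ we have $\|C_0v\|^2\le s\sum_jw_j\min(s,L_j)$. When $s\ge\beta$, the second bound on $w_j$ makes this $\lesssim\beta^2$. When $s<\beta$, the first bound makes it $\lesssim s^2\log^2(1+\beta/s)$. Thus $\operatorname{sens}_\beta(C_0)\lesssim1$, and (F2) applies.

*Prefix sums, lower bound.* The all-ones pattern gives $\gamma_\beta(E_N)^2\ge N^3/(3\beta^2)$. For the second term we may assume that $h$ is large. Let $E_N=BC$ with $\operatorname{sens}_\beta(C)\le1$. Keep only the first $N'=L_0\lfloor N/L_0\rfloor\ge N/2$ rows of $B$ and columns of $C$.

Let $\Pi_j$ project onto the vectors that are constant on blocks of level $j$. Let the columns of $H_j$ be the indicators of these blocks divided by $L_j$. Each column of $CH_j$ has norm at most $\log(1+\beta/L_j)\le j+2$.

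For $i<j$, put $m=2^{j-i}$. In the orthonormal basis of level-$j$ indicators, $(\Pi_j-\Pi_i)E_{N'}H_j$ is block diagonal. It has $N'/(mL_j)$ blocks, each equal to
$$\sqrt{L_j}\,\big(I-\tfrac1m\mathbf 1\mathbf 1^\top\big)(E_m-cI),\qquad c=\tfrac{L_j-1}{2L_j}.$$
The singular values of $E_m$ are $\big(2\sin\frac{(2l-1)\pi}{4m+2}\big)^{-1}$ for $l\in[m]$ (see [15]), and they sum to at least $\frac m\pi\log m$. The diagonal and rank-one corrections reduce the trace norm by at most $2m$. The trace norm of a product is at most the product of the Frobenius norms, so
$$\|(\Pi_j-\Pi_i)B\|\ge\sqrt{N'}\ \frac{(j-i)(\log2)/\pi-2}{j+2}.$$
For $j=2i$ and $i\ge16$, this is $\gtrsim\sqrt N$. The projections $\Pi_{2i}-\Pi_i$ for $i=16,32,\dots$ with $2i\le h$ are mutually orthogonal. Hence $\|B\|^2\gtrsim N\log h$. ∎

**Proof of Lemma 6.4.** Fix $i\in[b]$. Give one record orthonormal gradients at the steps $i,i+b,\dots,i+(k-1)b$, and let all other gradients be zero. With probability $1/b$ the normalized output is shifted by a vector of length $\mu$, where $\mu^2=\sum_j\|c_{i+jb}\|^2/\sigma^2$. Otherwise it is not shifted.

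Let $\Psi$ be the standard Gaussian upper tail. Applying privacy to the half-space at distance $\sqrt\Lambda$ in the direction of the shift gives
$$\Psi(\sqrt\Lambda-\mu)\le(1+2\beta)\Psi(\sqrt\Lambda)+b\delta\le(2+2\beta)\Psi(\sqrt\Lambda).$$
The last step uses $\Psi(\sqrt\Lambda)\ge\sqrt\delta/(6\sqrt\Lambda)$ and (H).

The function $\Psi(x)e^{x^2/2}$ is decreasing, so $\sqrt\Lambda\min(\mu,\sqrt\Lambda)\le2\log(2+2\beta)$. By (H) the right side is less than $\Lambda$, so $\mu\le4\log(1+\beta)/\sqrt\Lambda$. Summing over $i$ gives $\|C\|^2/\sigma^2\le16\,b\log^2(1+\beta)/\Lambda$. The claim follows from $\|C\|\,\|C^{-1}\|\ge N$. ∎

**Proof of Lemma 6.5.** Let $p=\lceil\log^2b\rceil$, and let $A$ be a random $2p\times b$ sign matrix. Hoeffding's inequality, a net of the sphere and a union bound show that, with probability at least $3/4$, all patterns satisfy
$$\|Av\|^2\lesssim s\big(p+s\log(2eb/s)\big),\qquad s=\|v\|_1 .$$
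For large $b$, we also have $AA^\top\succeq(b/2)I$ with probability at least $3/4$, by diagonal dominance. Fix a matrix with both properties. By (8), $\operatorname{sens}_\beta(A)\lesssim1$, so (F2) gives $\gamma_\beta(A)^2\lesssim p$.

Write $\sigma^2\|AC^{-1}\|^2=pw$. The noise in the first column of the answer has covariance at most $wI$ on some $p$-dimensional subspace. Project onto this subspace, add independent noise to make the covariance exactly $wI$, and divide by $\sqrt w$. Call the result $z$.

Compare the zero dataset with the dataset in which one record always has the first basis vector as its gradient. In the first case $z$ is standard Gaussian. In the second it is shifted by a uniformly random projected column of $A/\sqrt w$. The projected columns of $A$ have squared norm at most $2p$, with average at least $p/2$. So at least $1/8$ of the shifts have squared norm at least $p/(4w)$.

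Let $\eta=c\sqrt{\Lambda/p}\le1$ for a small universal constant $c$, and let $F=\{\|z\|^2\ge(1+\eta)p\}$. Without a shift, $\Pr[F]\gtrsim e^{-O(p\eta^2)}$ by [26]. Hence $\Pr[F]\ge\delta$ for small $c$ and large $K_2$.

For a shift of length $\mu$, the likelihood ratio of $\|z\|$ is increasing in $\|z\|$. At the boundary of $F$, with $y=\mu^2(1+\eta)/2$, it equals
$$e^{-\mu^2/2}\sum_{l\ge0}\frac{y^l}{l!}\prod_{i=0}^{l-1}\Big(1+\frac{2i}p\Big)^{-1}\ \ge\ e^{-\mu^2/2+y-y^2/p}\ \ge\ e^{\mu^2\eta/2-\mu^4/p}.$$
The first inequality bounds the product below by $e^{-l(l-1)/p}$ and applies Jensen's inequality to a Poisson variable of mean $y$. For $\mu^2=12/\eta$ and large $K_2$, the right side is at least $e^5$.

The probability of $F$ increases with the length of the shift. So if $p/(4w)\ge12/\eta$, the record multiplies $\Pr[F]$ by at least $e^5/8>e+1$, which violates $(1,\delta)$-DP. Therefore $w\gtrsim p\eta\gtrsim\sqrt\Lambda\log b$. Since $\gamma_\beta(A)^2\lesssim p$, the claim follows. ∎
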